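# When Is the Imputation-Consistency Algorithm a General Algorithm? A Classification of Consistency Steps for Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

The imputation-consistency algorithm alternates between imputing missing data and applying a consistent complete-data estimator. Its stationary distribution is known to be consistent when the population EM map is a global contraction. We ask which estimation steps remain valid without that assumption. We consider regular exponential families of fixed dimension, and possibly randomized steps that use only the sufficient statistic and obey a large deviation principle. The imputed statistic is kept in a compact set. A step is called *general* if its stationary distribution is consistent for every identifiable, analytically regular mechanism that acts independently on blocks of observations.

Among consistent point estimators and randomized steps with an analytic rate function, exactly two kinds are general: steps whose errors have the same exponential rate as a posterior draw, and point estimators of a normal mean with known covariance. For every other such step there is a mechanism under which the stationary probability of being near the truth is exponentially small. The proof shows that a general step must cross every low likelihood barrier at a cost equal to a fixed *integer* multiple of its height, and that this integer is one or two. Conversely, any consistent point estimator becomes general if it is replaced by a posterior draw with probability $e^{-o(n)}$ per iteration.

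## 1. Introduction

A common way to analyze incomplete data is to fill in what is missing, fit the model to the completed data, and repeat. The attraction of this scheme is that the fitting procedure is written once, for complete data, and then reused whatever happens to be missing. Which procedures can be reused in this way is a basic question about the scheme.

Two choices are classical. The stochastic EM algorithm (Celeux and Diebolt, 1985), a simulated version of EM (Dempster et al., 1977), fits the completed data by maximum likelihood. Data augmentation (Tanner and Wong, 1987) draws the parameter from the completed-data posterior. Each generates a Markov chain. For data augmentation the stationary distribution is the observed-data posterior, whose consistency is well understood; see Chérief-Abdellatif and Näf (2026) for recent results. For stochastic EM, Nielsen (2000) proved asymptotic normality of the stationary distribution under a tightness assumption, which he verified under a contraction condition. In multiple imputation, the choice between drawing the parameter and plugging in an estimate is treated as a matter of variance (Rubin, 1987; Wang and Robins, 1998).

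Liang et al. (2018) proposed that any consistent estimator may be used. Their imputation-consistency (IC) algorithm is intended as a general algorithm for missing data, and they also suggest replacing posterior draws by modes in Gibbs samplers. Mode updates of this kind continue to be used (Huang and van Buuren, 2026). The consistency theorem of Liang et al. rests on their condition (A5), that the population EM map contracts the whole parameter space. This excludes every problem with a second local maximum. Other analyses assume a good starting value instead (Yi and Caramanis, 2015; Balakrishnan et al., 2017).

When there are several local maxima, the theory of Freidlin and Wentzell (2012) and Kifer (1990) describes the stationary distribution through a variational problem. Its solution need not be the global optimum; see Azizian et al. (2024) for stochastic gradient descent. This theory treats one algorithm on one problem. To our knowledge, it has not been determined which estimation steps work on all problems.

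This paper gives such a classification for regular exponential families of fixed dimension, for steps based on the sufficient statistic, and for regular mechanisms acting on independent blocks of observations. A point estimator works on all problems only in the normal location family. A randomized step with an analytic large deviation rate works on all problems if and only if that rate is the rate of the posterior. Having the posterior's asymptotic variance is not enough. Thus, within this class and outside one family, a purely frequentist requirement forces Bayes' rule at the exponential scale. The requirement is nevertheless cheap to meet, since very rare posterior draws suffice.

Section 2 describes the algorithm and the classification, with the theorems and proofs given in the Appendix. Section 3 applies the results to Gaussian graphical models, and Section 4 to common substitutes for posterior sampling. Section 5 discusses their scope.

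## 2. The Imputation-Consistency Algorithm with a Randomized Consistency Step

### 2.1 The Algorithm

Let $X_1,\dots,X_n$ be independent with density $\exp\{\theta\cdot T(x)-\psi(\theta)\}$ and true parameter $\theta^*$. The family is minimal and regular, so its natural parameter space $\Theta\subset\mathbb R^d$ is open. The map $\mu=\nabla\psi$ is an analytic diffeomorphism onto an open convex set $M$. We write $\theta(t)$ for its inverse and put $t^*=\mu(\theta^*)$. The convex conjugate $\varphi$ of $\psi$ is steep, and $\nabla\varphi(t)=\theta(t)$ (Brown, 1986). The Kullback–Leibler divergence from $\theta(t)$ to $\theta$ is
$$D(t,\theta)=\varphi(t)+\psi(\theta)-\theta\cdot t .$$
The family is a *normal location family* if $\psi$ is quadratic, that is, if $T(X)$ is normal with a fixed covariance matrix.

The observations are grouped into *records* of a fixed size $m$, and $n$ is a multiple of $m$. Let $S_i$ be the average of $T$ over record $i$. A *mechanism* is a known Markov kernel that produces the observed value $Y_i$ from record $i$, independently across records. Ordinary missing entries correspond to $m=1$. Pooled or clustered observations correspond to $m>1$.

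Fix a compact convex polytope $K\subset M$ with $t^*$ in its interior. The algorithm iterates two steps.

- **I-step:** *Draw the complete data from their conditional distribution given the $Y_i$ and the current value $\theta^{(k)}$, and let $t$ be the average of $T$ over them. Redraw until $t\in K$.*
- **C-step:** *Draw $\theta^{(k+1)}$ from a distribution $q_n(\cdot\mid t)$ on $\Theta$.*

The kernel $q_n$ is the complete-data procedure, and it does not depend on the mechanism. A safeguard such as $K$ is customary (Diebolt and Celeux, 1993). In our counterexamples it is inactive for large $n$.

### 2.2 The Classification

All large deviation principles (LDPs) have speed $n$. We impose one condition on the C-step and one on the problem.

**(A1)** [Condition on the C-step] There is a function $I(\theta\mid t)\in[0,\infty]$ with the following properties.

- (a) Whenever $t_n\to t\in M$, the laws $q_n(\cdot\mid t_n)$ satisfy the LDP with rate $I(\cdot\mid t)$.
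- (b) The set $\{(t,\theta):t\in C,\ I(\theta\mid t)\le r\}$ is compact for every compact $C\subset M$ and $r<\infty$.
- (c) $I(\theta\mid t)=0$ if and only if $\theta=\theta(t)$.

Part (c) expresses consistency. By a *point estimator* we mean a nonrandom $\hat\theta_n(t)$ that converges to $\theta(t)$ locally uniformly. It satisfies (A1) with the *degenerate* rate, which is infinite except at $\theta(t)$. A posterior draw under a proper prior of full support satisfies (A1) with $I(\theta\mid t)=D(t,\theta)$, which we abbreviate to $I=D$.

**(A2)** [Condition on the problem] With expectations taken under $\theta^*$, define
$$\Lambda(\theta)=\psi(\theta^*)+\frac1m E\log E\big[e^{m(\theta-\theta^*)\cdot S_1}\mid Y_1\big],\qquad\theta\in\mathbb R^d .$$
The set where $\Lambda$ is finite is open, $\Lambda$ is real analytic on it, and $\Lambda<\psi$ on $\Theta\setminus\{\theta^*\}$.

The quantity $m\{\psi(\theta)-\Lambda(\theta)\}$ is the Kullback–Leibler divergence between the laws of $Y_1$ under $\theta^*$ and $\theta$. The last requirement is therefore identifiability. The number of local maxima is not restricted.

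Our counterexamples are *nonresponse mechanisms*. Record $i$ is entirely missing with probability $w(S_i)$ and is otherwise fully observed. Here $w\le1-\alpha$ for some $\alpha>0$, and $w$ vanishes outside a compact subset of $M$. With $p=Ew(S_1)>0$,
$$\Lambda(\theta)=\psi(\theta^*)+(\theta-\theta^*)\cdot E[S_1\{1-w(S_1)\}]+\frac pm\log\frac{E[w(S_1)e^{m(\theta-\theta^*)\cdot S_1}]}{p}. \tag{1}$$
This function is analytic on $\mathbb R^d$. Writing the divergence as the integral of the nonnegative function $f\log(f/g)-f+g$ shows that $\psi-\Lambda\ge\alpha D(t^*,\cdot)$. So (A2) holds.

For large $n$ the chain $\{\theta^{(k)}\}$ has a unique stationary distribution $\pi_n$, which depends on the data.

- The C-step is **general** if $\pi_n\Rightarrow\delta_{\theta^*}$ almost surely, for every problem satisfying (A2) and every $K$.
- The C-step **fails** if there are a value $\theta^*$, a nonresponse mechanism, a closed half-space $\mathcal H$ with $\theta^*$ in its interior, and $\epsilon>0$ with the following property. For every sufficiently large $K$, almost surely, $\pi_n(\mathcal H)\le e^{-\epsilon n}$ for all large $n$.

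The main result is Corollary 1 of the Appendix:

> Assume (A1), and suppose that $I$ is degenerate or that $I(\cdot\mid t)$ is real analytic on $\Theta$ for every $t$. The C-step is general if $I=D$, or if $I$ is degenerate and the family is a normal location family. In every other case it fails.

Theorem 1 gives the positive part. Theorem 2 gives the negative part, through necessary conditions that require no smoothness of $I$.

The idea behind Theorem 2 is as follows. Suppose two peaks of the likelihood have nearly equal height and are separated by a valley of depth $\Delta$. Either peak could be the truth, so a general step must cross the valley at the same exponential cost in both directions. The two sides of the valley can be designed independently. Hence the cost cannot depend on their shape, and for small $\Delta$ it equals $\tau\Delta$ for a constant $\tau$.

A cheapest crossing visits the middle of a slope at only boundedly many points. If we deepen the valley by $\eta$ in a gap between those points, the cost of that crossing changes by an integer multiple of $\eta$. So $\tau$ is an integer. The value $\tau=1$ leads to the posterior, the value $\tau=2$ leads to the normal mean, and no other value is possible.

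### 2.3 An Extension to Several Imputations

Suppose the I-step is repeated a fixed number $R$ of times, and the average of the $R$ statistics is passed to the C-step, as in Monte Carlo EM (Wei and Tanner, 1990). The rate function of the I-step is convex, so averaging multiplies it by $R$. The proofs then apply at speed $nR$, with $I$ replaced by $I/R$.

Point estimators therefore still fail outside normal location families, however large $R$ is. The only general analytic rate is $RD$, which is that of the replicated posterior of Doucet et al. (2002).

## 3. Gaussian Graphical Models with Missing Data

Let the observations be multivariate normal, of fixed dimension, with unknown mean and concentration matrix. The maximum likelihood estimator is a point estimator in our sense, and so is the graphical Lasso with a penalty tending to zero.

This is not a normal location family, so every point estimator fails. The iterates of a point estimator stay in a bounded set, and hence their long-run average is inconsistent too. The contraction condition in Theorem 4 of Liang et al. (2018) thus cannot be replaced by identifiability, whichever point estimator is chosen.

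The following change repairs the algorithm. Choose $\rho_n\in(0,1]$ with $\log\rho_n=o(n)$, for example $\rho_n=1/n$.

- **C-step:** *With probability $1-\rho_n$, return the point estimate. With probability $\rho_n$, return a draw from the completed-data posterior under a fixed proper prior of full support.*

The rate of this step is the minimum of $D$ and the degenerate rate, which is $D$. By Theorem 1 it is general, in every regular exponential family.

In particular, the result covers normal data with entries missing at random. In that case $\Lambda$ is finite exactly when the missing block of the concentration matrix is positive definite for every pattern of positive probability. On that open set it is a finite sum of log-determinants and rational functions. So (A2) reduces to identifiability.

## 4. Substitutes for Posterior Sampling

The table applies the classification to several common C-steps.

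| C-step | Rate $I(\theta\mid t)$ | General? |
|---|---|---|
| Point estimator | degenerate | only for normal location |
| Posterior with the likelihood raised to a power $\beta>0$ | $\beta D(t,\theta)$ | only for $\beta=1$ |
| Parametric bootstrap draw of the MLE, when $\varphi\to\infty$ at $\partial M$ | $D(\mu(\theta),\theta(t))$ | only for normal location |
| Normal approximation to the posterior, when $\Theta=\mathbb R^d$ | quadratic Taylor polynomial of $D(t,\cdot)$ at $\theta(t)$ | only for normal location |
| One block drawn from its marginal posterior, the other maximized given it | $D(t,\theta)$ if $\mu_2(\theta)=t_2$, otherwise $\infty$ | never |
| Point estimator with rare posterior draws | $D(t,\theta)$ | always |

The third row uses the familiar fact that $D$ is symmetric only when $\psi$ is quadratic. The fifth row follows directly from Theorem 2, since its rate satisfies neither alternative there. It is the memoryless form of the proposal to replace some draws of a Gibbs sampler by modes. It fails even for a normal mean, where drawing both blocks and maximizing both blocks are each valid.

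## 5. Discussion

Consistency of the complete-data estimator is not what makes iterated imputation work across problems. In the class studied here, what matters is the probability with which the estimation step makes large errors. Apart from the normal mean, it has to make them as often as the posterior does, at the exponential scale.

The results have several limits. They concern the stationary distribution, which is the object studied by Nielsen (2000) and Liang et al. (2018). Mixing can take exponentially long, also after the repair of Section 3, and nothing is claimed against short runs from a good start.

The counterexamples use large records and a high nonresponse rate. On a narrower class of mechanisms, more steps can be valid. The positive theorem is for fixed dimension. Steps that use the previous iterate, or features of the data beyond the sufficient statistic, are not covered. Finally, for rates that are neither analytic nor degenerate, a gap remains between the local necessary conditions of Theorem 2 and the sufficient conditions of Theorem 1.

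## Appendix

Condition (A1) is assumed throughout. We use the Cramér, Gärtner–Ellis, Varadhan and Bryc theorems (Dembo and Zeitouni, 1998), together with the following facts.

- **(F1)** An exponentially tight sequence of laws on a Polish space has a subsequence that satisfies an LDP with a good rate (Dembo and Zeitouni, 1998, Lemmas 1.2.18 and 4.1.23).
- **(F2)** Suppose $Z_n$ satisfies the LDP with a good rate $J_1$. Suppose that, whenever $z_n\to z$, the law of $Z_n'$ given $Z_n=z_n$ satisfies the LDP with a good rate $J_2(\cdot\mid z)$. Then $(Z_n,Z_n')$ satisfies the LDP with the good rate $J_1+J_2$ (Dinwoodie and Zabell, 1992; Biggins, 2004).
- **(F3)** If finite convex functions on $\mathbb R^d$ converge pointwise to a finite function, their conjugates epi-converge (Rockafellar and Wets, 1998, Theorems 7.17 and 11.34).
- **(F4)** A compact semianalytic set has finitely many connected components, and two points of one component are joined by a rectifiable arc in it (Bierstone and Milman, 1988).

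### 1. Proof of a balance equation for the stationary distribution

This part adapts the method of Freidlin and Wentzell (2012, Chapter 6). We work in the following setting, along any sequence of sample sizes.

**(S)** The I-step at $\theta$ draws $t$ from the law proportional to $e^{n(\theta-\theta^*)\cdot t}\nu_n(dt)$. The probability measures $\nu_n$ are supported in a fixed compact set $K\subset M$. They satisfy the LDP with rate $B(\cdot,\theta^*)$, where
$$B(t,\theta)=H(t)+H^*(\theta)-\theta\cdot t .$$
Here $H$ is convex, lower semicontinuous and infinite outside $K$, and $H^*$ is its conjugate.

Put $\Gamma=H-\varphi$ and $U=\psi-H^*$. Then
$$B(t,\theta)-D(t,\theta)=\Gamma(t)-U(\theta). \tag{2}$$

By (A1), the laws $q_n(\cdot\mid t_n)$ are exponentially tight along every convergent sequence $t_n$, and hence uniformly over $K$. The I-step laws at $\theta$ and $\tilde\theta$ have density ratio at most $e^{Cn|\theta-\tilde\theta|}$. For large $n$ the two-step kernel of the chain therefore satisfies Doeblin's condition. So $\pi_n$ exists, is unique, and is exponentially tight.

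By Varadhan's lemma and (F2), one iteration has rate
$$J(\theta,\theta')=\min_{t\in K}\{B(t,\theta)+I(\theta'\mid t)\}.$$
This function is lower semicontinuous, and $J(\theta,\theta')\le J(\tilde\theta,\theta')+C|\theta-\tilde\theta|$. The *cost* of a path is the sum of $J$ along it. Let $V(x,y)$ be the infimum of the costs of paths from $x$ to $y$ with at least one step. The set of *fixed points* is the compact set
$$\mathcal A=\{\theta:J(\theta,\theta)=0\}=\{\theta:B(\mu(\theta),\theta)=0\}.$$

Using (F1), pass to a subsequence along which $\pi_n$ satisfies the LDP with a good rate $W$. A stationary path $(\theta_0,\dots,\theta_L)$ then has rate $W(\theta_0)+\sum_kJ(\theta_k,\theta_{k+1})$. In particular,
$$W(y)=\min_x\{W(x)+J(x,y)\}. \tag{3}$$

**Lemma 1.** *(i) Along a path of cost zero, $U$ is nonincreasing. If such a path is infinite, forward or backward, and lies in a compact set, its limit points belong to $\mathcal A$.*

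*(ii) If a rectifiable arc lies in $\mathcal A$, then $V=0$ between any two of its points, and $W$ is constant on it.*

*Proof.* If $J(\theta,\theta')=0$, then $t=\mu(\theta')$ satisfies $B(t,\theta)=0$. Applying (2) at $\theta'$ and at $\theta$ gives
$$U(\theta')\le\Gamma(t)=U(\theta)-D(t,\theta).$$
On an infinite path in a compact set these divergences are summable, so the step lengths tend to zero. Lower semicontinuity of $J$ gives (i).

For $x,y\in\mathcal A$,
$$J(x,y)\le B(\mu(y),x)+B(\mu(x),y)=(x-y)\cdot\{\mu(x)-\mu(y)\}\le C|x-y|^2 .$$
Subdividing the arc and using (3) gives (ii). ∎

**Lemma 2.** *Let $\mathcal A$ be the disjoint union of nonempty closed sets $A$ and $A'$, and put*
$$F(A,A')=\inf\{W(x)+V(x,y):x\in A,\ y\in A'\}.$$
*Then $F(A,A')=F(A',A)$.*

*Proof.* Let $O$ and $O'$ be the open $\eta$-neighborhoods of $A$ and $A'$, with $\eta$ small. Let $\Phi_n$ be the stationary probability that $\theta_0\in O$ and the next visit to $O\cup O'$ is to $O'$. Passages in the two directions alternate. By the ergodic theorem, $\Phi_n$ is unchanged when $O$ and $O'$ are exchanged.

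For every $L$ we have $P(\theta_0\in O,\theta_L\in O')\le L\Phi_n$. Hence $\liminf n^{-1}\log\Phi_n\ge-F(A,A')$. In the other direction,
$$\Phi_n\le\sum_{l\le L}P(\theta_0\in\bar O',\ \theta_l\in\bar O)+P(\theta_1,\dots,\theta_L\notin O\cup O').$$

The rate of the last event tends to infinity with $L$. Otherwise there would be arbitrarily long paths of bounded cost avoiding $O\cup O'$. By (A1)(b) they lie in a common compact set, and they contain arbitrarily long stretches of arbitrarily small cost. A limit of such stretches contradicts Lemma 1(i). It follows that
$$F(A,A')\ge\inf\{W(x)+V(x,y):x\in\bar O',\ y\in\bar O\}.$$

Take $x^\circ\in A'$ and $y^\circ\in A$ within $\eta$ of $x$ and $y$. The Lipschitz bound on $J$ and the equality $J(y^\circ,y^\circ)=0$ give $V(x^\circ,y^\circ)\le V(x,y)+2C\eta$. Let $\eta\to0$ and use lower semicontinuity of $W$. This gives $F(A,A')\ge F(A',A)$, and symmetry finishes the proof. ∎

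### 2. Proof of sufficiency

**Theorem 1.** *Assume (A1) and (A2). Suppose that $I=D$, or that $I$ is degenerate and the family is a normal location family. Then, almost surely, for every $\epsilon>0$,*
$$\limsup_{n\to\infty}n^{-1}\log\pi_n(|\theta-\theta^*|\ge\epsilon)<0 .$$

*Proof.* We first verify (S). By Fatou's lemma $\Lambda$ is lower semicontinuous. Its domain is open, so it tends to infinity at the boundary and is steep. By the strong law and convexity, almost surely, the normalized log-moment generating function of the unrestricted imputed statistic at $\theta^*$ converges everywhere to $\Lambda(\theta^*+\cdot)-\psi(\theta^*)$. The Gärtner–Ellis theorem gives an LDP whose rate is convex and vanishes at $t^*$.

A convex rate is continuous along the segment from $t^*$ to any point where it is finite. Since $t^*$ is interior to $K$, the LDP survives conditioning on $K$. So (S) holds with $H=\Lambda^*$ on $K$. Since $H^*\le\Lambda$ with equality at $\theta^*$, the function $U$ is nonnegative and vanishes only at $\theta^*$. Also $\theta^*\in\mathcal A$.

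Next we describe $\mathcal A$. A point $\theta$ is fixed if and only if $t=\mu(\theta)$ lies in $K$ and $\theta=\xi+\zeta$, where $\nabla\Lambda(\xi)=t$ and $\zeta$ belongs to the normal cone of $K$ at $t$. Let $K$ contain the ball of radius $s$ about $t^*$. Monotonicity of $\nabla\Lambda$ gives
$$s|\zeta|\le\zeta\cdot(t-t^*)\le(\theta-\theta^*)\cdot(t-t^*).$$
Thus $\xi$ is bounded, and $\Lambda(\xi)=\xi\cdot t-\Lambda^*(t)$ is bounded above. So $\xi$ stays in a compact subset of the domain of $\Lambda$, and the pairs $(\theta,\xi)$ form a compact semianalytic set. By (F4) and Lemma 1(ii), $\mathcal A$ is a finite union of compact sets, on each of which $V=0$.

If $I=D$, then (2) gives
$$U(\theta)+J(\theta,\theta')=\min_t\{\Gamma(t)+D(t,\theta)+D(t,\theta')\}.$$
In the normal location case with degenerate $I$, it gives
$$U(\theta)+\Gamma(\mu(\theta))+J(\theta,\theta')=\Gamma(\mu(\theta))+\Gamma(\mu(\theta'))+D(\mu(\theta'),\theta).$$
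Both right-hand sides are symmetric in $(\theta,\theta')$, and $\Gamma\circ\mu=U$ on $\mathcal A$. Reversing paths, we obtain
$$\tau U(x)+V(x,y)=\tau U(y)+V(y,x),\qquad x,y\in\mathcal A, \tag{4}$$
with $\tau=1$ in the first case and $\tau=2$ in the second.

Both $V$ and $W$ are finite on $\mathcal A$, because $J(\theta,y)\le B(\mu(y),\theta)<\infty$ for $y\in\mathcal A$. By (3) and (4), the function $g=W-\tau U$ is constant on each of the finitely many pieces of $\mathcal A$.

Suppose $g$ is not constant on $\mathcal A$. Let $A$ be the set where it is smallest, let $A'$ be the rest, and let $\kappa$ be the infimum of (4) over $A\times A'$. Then
$$F(A,A')=\min_Ag+\kappa<\min_{A'}g+\kappa\le F(A',A),$$
contrary to Lemma 2. Hence $W=W(\theta^*)+\tau U$ on $\mathcal A$.

Finally, let $W(y)=0$. By (3), there is an infinite backward path of cost zero that ends at $y$ and lies in the compact set $\{W=0\}$. By Lemma 1(i), there is $x\in\mathcal A$ with $W(x)=0$ and $U(x)\ge U(y)$. Then $U(x)=0$, so $y=\theta^*$. Thus every subsequential rate $W$ vanishes only at $\theta^*$, which proves the theorem. ∎

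### 3. Proof that the two sides of a barrier have equal cost

**Restriction to a line.** Fix $t\in M$ and a unit vector $v$. We identify a real number $x$ with the point $t+xv\in M$, and write $\varphi(x)$ for the restriction of $\varphi$.

The function $D(\cdot,\theta)$ has bounded sublevel sets and is steep. So it has a unique minimizer $y(\theta)$ on the line, characterized by $\varphi'(y)=\theta\cdot v$. Define
$$D(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y),\qquad I_v(y\mid x)=\min\{I(\theta\mid t+xv):y(\theta)=y\}.$$
The function $I_v$ inherits (A1)(b), and it vanishes exactly when $y=x$.

If $H$ is finite only on a segment of the line, then $B$ depends on $\theta$ only through $y=y(\theta)$:
$$B(x,y)=H(x)-\varphi'(y)x-\min_z\{H(z)-\varphi'(y)z\}.$$
Paths may then be written as sequences $x_0,y_0,x_1,y_1,\dots$ of real *terms*, with cost
$$I_v(y_0\mid x_0)+B(x_1,y_0)+I_v(y_1\mid x_1)+\cdots .$$
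The fixed points correspond to the $x$ with $\varphi'(x)\in\partial H(x)$.

An **ascent** of height $\Delta>0$ to the point $c$ is a continuous nondecreasing function $\Gamma$ on an interval $[a,c]$ such that:

- $\Gamma(a)=0$ and $\Gamma(c)=\Delta$;
- $H=\varphi+\Gamma$ is convex, with slopes at most $\varphi'(c)$;
- the fixed points form finitely many intervals, possibly single points.

Its **cost** $E(\Gamma)$ is the infimum of the costs of paths that start from $x_0=a$ and stop at their first term that is at least $c$. If that term is $x_L=c$, we append $y_L=c$ at no cost. A **descent** on $[c,b]$ is the mirror image, and its cost is that of reaching $c$ from $b$. An ascent and a descent with the same $c$ and $\Delta$ join to give a convex $H$ on $[a,b]$.

We call a move *free* if it can be made at arbitrarily small cost. Three observations will be used.

**(O1)** Suppose an ascent is continued to the right, with $H$ convex and with slopes at least $\varphi'(c)$ there. For $y<c$, the function $B(\cdot,y)$ is unchanged on $[a,c]$ and increases beyond $c$. So reaching a term at least $c$ still costs $E(\Gamma)$.

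**(O2)** On an interval where $\Gamma$ is constant we have $B=D$. Steps of length $h$ cost $O(h^2)$, so all moves within the interval are free.

**(O3)** In a joined ascent and descent, the move from $x\ge c$ to any fixed point $z\ge x$ is free. To see this, take $y=x$. The slopes of $H$ to the left of $x$ are at most $\varphi'(x)$, so $B(\cdot,x)$ vanishes at some $e\in[x,z]$. Move to $x'=\max\{e,\min(x+h,z)\}$. Since $\Gamma$ is nonincreasing there, the cost is zero or at most $D(x',x)=O(h^2)$. After $O(1/h)$ steps we reach $z$. From a term $y\ge c$, some $x\ge c$ is reached at no cost. The mirror statements hold to the left of $c$.

**Lemma 3.** *If the C-step does not fail, then an ascent and a descent with the same $c$ and $\Delta$ have the same cost.*

*Proof.* Join them, and call their costs $E_-$ and $E_+$. By (O1) and (O3), $V(a,b)=E_-$ and $V(b,a)=E_+$. By symmetry it suffices to prove $E_+\le E_-$. Let the true parameter be $\theta^*=\theta(a)$.

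*Step 1: realizing $H$ by mechanisms.* Let $K_j$ be the closed $1/j$-neighborhood of the segment in $\mathbb R^d$. Extend $\Gamma$ to $K_j$ by nearest-point projection. For large $j$, take the nonresponse probability
$$w(s)=(1-1/j)\exp\{-m(\Gamma(s)-1/j)_+\}\,1\{s\in K_j\}.$$
It equals $1-1/j$ near $t^*$, so $p\to1-1/j$ as $m\to\infty$. By Cramér's theorem and Varadhan's lemma, (1) converges to
$$\frac1j\{\psi(\theta^*)+(\theta-\theta^*)\cdot t^*\}+\Big(1-\frac1j\Big)\max_{s\in K_j}\{\theta\cdot s-\varphi(s)-(\Gamma(s)-1/j)_+\}.$$
As $j\to\infty$, this tends to $H^*(\theta)$. We can therefore choose record sizes $m_j$ so that the functions $\Lambda_j$ given by (1) converge pointwise to $H^*$.

Fix a compact neighborhood $K^\circ\subset M$ of the segment. For large $j$ and $m_j$, the limiting contribution of the observed records to the imputed statistic is $O(1/j)$. Each missing record has its average in $K_j$. So, almost surely for large $n$, the imputed statistic always lies in $K^\circ$, and any safeguard $K\supset K^\circ$ is inactive.

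By the Gärtner–Ellis theorem, its law $\nu_{j,n}$ at $\theta^*$ satisfies the LDP with rate $B_j(s)=\Lambda_j^*(s)+\psi(\theta^*)-\theta^*\cdot s$. By (F3), for every continuous $G$ on $K^\circ$,
$$\lim_{j\to\infty}\lim_{n\to\infty}\frac1n\log\int e^{nG}d\nu_{j,n}=\lim_{j\to\infty}\max(G-B_j)=\max\{G-B(\cdot,\theta^*)\}. \tag{5}$$

*Step 2: a diagonal sequence.* Let $\mathcal H=\{\theta:\theta\cdot v\le\varphi'(c)\}$, which has $\theta^*$ in its interior. The C-step does not fail. So for each $j$, with positive probability, $\pi_n(\mathcal H)>e^{-n/j}$ for infinitely many $n$.

Fix a dense sequence $G_1,G_2,\dots$ of continuous functions on $K^\circ$. Choose increasing sample sizes $n_j$, and data sets, for which this inequality holds and for which the inner limit in (5) is attained to within $1/j$ for $G_1,\dots,G_j$. By Bryc's theorem, this sequence of chains satisfies (S) with the function $H$.

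Along it, $n_j^{-1}\log\pi_{n_j}(\mathcal H)\to0$. So $W$ vanishes at some point of $\mathcal H$. By (O3) and (3), $W(a)=0$.

*Step 3: balance.* Let $C_0$ be the interval of fixed points that contains $c$. Let $C_1<\dots<C_s$ be those to its right, so that $b\in C_s$. By Lemma 1(ii), the function $P(z)=W(z)+V(z,a)$ is constant on each of them.

For $i<s$, apply Lemma 2 with $A'=C_{i+1}\cup\dots\cup C_s$. It gives $z'\in A'$ and $z\in A$ such that
$$W(z')+V(z',z)=F(A,A').$$

- If $i=0$, then $F(A,A')\le W(a)+V(a,b)=E_-$ and $V(z,a)=0$. Hence $P(z')\le E_-$.
- If $i\ge1$, then $F(A,A')\le W(C_i)$ by (O3). Also $V(z,a)\le V(C_i,a)$, because $z$ moves freely either to $a$ or to $C_i$. Hence $P(z')\le P(C_i)$.

Starting from $i=0$ and repeating, we reach $C_s$ after finitely many steps. Therefore $E_+\le W(b)+V(b,a)\le E_-$. ∎

### 4. Proof of integrality

From now on we assume that the C-step does not fail. Choose $\varrho>0$ so that the closed ball of radius $3\varrho$ about $t$ lies in $M$. By (A1)(b) and (c), uniformly in $v$ and in $|x|\le2\varrho$,
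$$I_v(y\mid x)\to0\quad\text{implies}\quad y-x\to0 . \tag{6}$$

For $a<c$, the *linear ascent* is $\Gamma(x)=D(a,c)-D(x,c)$. Its height is $D(a,c)$, its function $H$ is affine, and
$$B(x,y)=(x-a)\{\varphi'(c)-\varphi'(y)\}\qquad\text{for }y<c. \tag{7}$$
The path $a,a,c$ shows that its cost is at most $D(a,c)+D(c,a)$. Linear ascents and descents of every small height exist at every point $c$.

**Lemma 4.** *There is a number $\tau>0$, depending only on the line, and a number $\Delta_0>0$, not depending on $v$, with the following property. Every ascent or descent of height $\Delta\le\Delta_0$ to a point of $[-\varrho,\varrho]$ costs $\tau\Delta$.*

*Proof.* By Lemma 3, for small $\Delta$ all ascents and descents of height $\Delta$ to $c$ have a common cost $f(c,\Delta)$. Continuing an ascent by a constant does not change its cost, by (O1) and (O2). Hence $f(c,\Delta)=f(c',\Delta)$ for any two points of the line and all small $\Delta$. On $[-\varrho,\varrho]$ we write $f(\Delta)$. It tends to zero with $\Delta$, uniformly in $v$.

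We show that $f$ is additive. Let $\Delta_1+\Delta_2\le\Delta_0$. Let $\Gamma_1$ be the linear ascent of height $\Delta_1$ to $-\varrho$. Let $\Gamma_2$ be the ascent on $[-\varrho,\varrho]$ that is zero until it meets the linear ascent of height $\Delta_2$ to $\varrho$, and then follows it. For small $\Delta_0$, $\Gamma_2$ vanishes on $[-\varrho,0]$. Let $\Gamma$ be $\Gamma_1$ followed by $\Delta_1+\Gamma_2$. For terms at least $-\varrho$, the ascents $\Gamma$ and $\Gamma_2$ give the same costs.

Take $\Delta_0$ so small that, on a nearly optimal path for $\Gamma$ or $\Gamma_1$, a term below $-\varrho$ is always followed by a negative term. For a C-step this follows from (6). For an I-step it follows from $B(x,y)\ge D(0,-\varrho)$ when $y<-\varrho$ and $x\ge0$.

Split a nearly optimal path for $\Gamma$ at the term following its last term below $-\varrho$. The first part costs at least $f(\Delta_1)$, by (O1). The second part is a path for $\Gamma_2$ that starts in $[-\varrho,0]$. By (O2) it costs at least $f(\Delta_2)$. Thus $f(\Delta_1+\Delta_2)\ge f(\Delta_1)+f(\Delta_2)$.

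Conversely, follow a nearly optimal path for $\Gamma_1$, return freely to $-\varrho$, and then follow a nearly optimal path for $\Gamma_2$. The latter may be assumed to have no term $y_k<-\varrho$. Indeed, deleting the part before such a term and restarting from $x_k=y_k=-\varrho$ does not increase its cost. This gives the reverse inequality.

A nonnegative additive function on $(0,\Delta_0]$ is linear, so $f(\Delta)=\tau\Delta$. The first paragraph shows that $\tau$ depends only on the line.

To see that $\tau>0$, consider a path of very small cost on a fixed linear ascent. If $x_k$ is near $a$, then $y_k<(a+c)/2$ by (6). Then $x_{k+1}$ is again near $a$, by (7). So the path never reaches $c$. ∎

**Lemma 5.** *The number $\tau$ is an integer.*

*Proof.* Fix $a<c$ in $[-\varrho,\varrho]$, and let
$$\Gamma(x)=\epsilon\{(c-a)^2-(c-x)^2\}.$$
Take $\epsilon$ so small that $H''>0$ and the height $\Delta$ is less than $\Delta_0$. Then $\Gamma$ is an ascent.

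Let $e(y)$ minimize $H(z)-\varphi'(y)z$ over $[a,c]$. The function $e$ is continuous and nondecreasing, and $e(y)<y$ on $(a,c)$. Also $B(x,y)\ge\frac12(\min H'')\{x-e(y)\}^2$.

Fix a compact interval $Z$ of positive length inside $(z_1,z_2)$, where $a<z_1<z_2<c$. We claim that there is an $L_0$ such that, on every path of cost at most $\tau\Delta+1$, at most $L_0$ of the points $x_k$ and $e(y_k)$ lie in $Z$.

Let $2\delta=\min_{[z_1,z_2]}\{x-e(x)\}$. Call step $k$ *cheap* if $I_v(y_k\mid x_k)+B(x_{k+1},y_k)<\delta_0$. By (6), for small $\delta_0$ a cheap step has two properties:

- $|x_{k+1}-e(x_k)|\le\delta$;
- if $e(y_k)\in Z$, then $x_{k+1}\in[z_1,z_2]$.

A cheap step from $[z_1,z_2]$ thus moves left by at least $\delta$, and a cheap step from below $z_1$ stays below $z_1$. A run of cheap steps therefore visits $[z_1,z_2]$ at most $1+(z_2-z_1)/\delta$ times. There are at most $1+(\tau\Delta+1)/\delta_0$ other steps, counting the final one. This proves the claim.

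Choose $L_0+1$ disjoint open intervals $Z_i\subset Z$. Let $\chi_i$ be a smooth function equal to $0$ to the left of $Z_i$ and to $1$ to its right. There is $\eta>0$ such that every $\Gamma\pm\eta\chi_i$ is an ascent, of height $\Delta\pm\eta\le\Delta_0$.

Now take a path for $\Gamma$ of cost at most $\tau\Delta+\sigma$, where $0<\sigma<1$. Some $Z_i$ contains none of its points $x_k$ and $e(y_k)$. Since $\chi_i'(e(y_k))=0$, the perturbation $\pm\eta\chi_i$ leaves each minimizer $e(y_k)$ unchanged. The cost of the same path therefore changes by exactly $\pm\eta N$, where
$$N=\sum_k\{\chi_i(x_{k+1})-\chi_i(e(y_k))\}$$
is an integer. By Lemma 4, for both signs,
$$\tau(\Delta\pm\eta)\le\tau\Delta+\sigma\pm\eta N .$$
Hence $|\tau-N|\le\sigma/\eta$. The number $\eta$ does not depend on $\sigma$, so $\tau$ is an integer. ∎

### 5. Proof of the classification

**Theorem 2.** *Assume (A1), and suppose that the C-step does not fail. Then one of the following holds.*

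- ***(B)** For every $t\in M$, we have $I(\cdot\mid t)\ge D(t,\cdot)$ near $\theta(t)$. Moreover, every ray from $t$ contains points $s\ne t$, arbitrarily close to $t$, with $I(\theta(s)\mid t)=D(t,\theta(s))$.*
- ***(G)** The family is a normal location family. For every $t$ there is $\kappa>0$ such that $I(\theta\mid t)\ge\kappa|\theta-\theta(t)|$ near $\theta(t)$.*

*Proof.* Fix $t$. Choose $r\le\varrho$, not depending on $v$, so that $D(a,c)\le\Delta_0$ for all $a,c\in[-r,r]$.

*Step 1: $\tau$ is one or two.* On the linear ascent from $a$ to $c$, consider the paths $a,y$ and $a,y,c$. By Lemma 4 and (7),
$$I_v(y\mid a)+(c-a)\{\varphi'(c)-\varphi'(y)\}_+\ge\tau D(a,c)\qquad\text{for all }y. \tag{8}$$
The mirror inequality holds for $a>c$. Taking $y=c$ and $y=a$ gives, for all $a,c\in[-r,r]$,
$$I_v(c\mid a)\ge\tau D(a,c),\qquad D(c,a)\ge(\tau-1)D(a,c). \tag{9}$$
Exchanging $a$ and $c$ in the second inequality shows that $\tau\le2$. By Lemmas 4 and 5, $\tau\in\{1,2\}$.

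*Step 2: lines with $\tau=2$.* By (9), $D(a,c)=D(c,a)$. Differentiating in $a$ gives $\varphi'(a)-\varphi'(c)=\varphi''(a)(a-c)$, so $\varphi$ is quadratic on $[-r,r]$. Inequality (8) and its mirror image, with $a=0$ and $c=\pm r$, now give
$$I(\theta\mid t)\ge r\min\big\{|v\cdot(\theta-\theta(t))|,\ r\,v^{\mathsf T}\nabla^2\varphi(t)v\big\}\qquad\text{for all }\theta. \tag{10}$$

*Step 3: lines with $\tau=1$.* By (6), there is $r'\in(0,r)$, not depending on $v$, with the following property. For $0<c\le r'$, nearly optimal paths for the linear ascent from $0$ to $c$ have all their terms in $[-r,r]$. We show that some $x\in[0,c]$ satisfies
$$I_v(x\mid0)=D(0,x)\qquad\text{and}\qquad I_v(c\mid x)=D(x,c). \tag{11}$$

By (2),
$$D(x,y)+B(x',y)=\Gamma(x')-\Gamma(x)+B(x,y)+D(x',y).$$
Sum this along a path $x_0=0,y_0,\dots,x_L,y_L$. Its cost exceeds the optimal value $D(0,c)$ by
$$\sum_{k\le L}\{I_v(y_k\mid x_k)-D(x_k,y_k)\}+\sum_{k<L}\{B(x_k,y_k)+D(x_{k+1},y_k)\}+\{D(x_L,y_L)-D(x_L,c)\}.$$
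The terms of the first sum are nonnegative by (9). The last bracket is at least $D(c,y_L)$, because $x_L\le c\le y_L$.

Take paths whose excess is at most $\sigma$, and let $\sigma\to0$. Let $k$ be the first index with $y_k\ge c-\sqrt\sigma$. Then $y_k\to c$.

If $k=0$ along a subsequence, lower semicontinuity and (9) give (11) with $x=0$. Otherwise $y_{k-1}<c-\sqrt\sigma$. Then (7) and the bound $B(x_{k-1},y_{k-1})\le\sigma$ give $x_{k-1}\to0$. The bound $D(x_k,y_{k-1})\le\sigma$ gives $x_k-y_{k-1}\to0$. Any limit point $x$ of $x_k$ then satisfies (11), again by lower semicontinuity and (9).

Whether or not $x=0$, equation (11) yields a point $y\in(0,c]$ with $I_v(y\mid0)=D(0,y)$. Since $c$ can be arbitrarily small, there are $y_j\downarrow0$ with
$$I_v(y_j\mid0)=D(0,y_j). \tag{12}$$

*Step 4: all lines have the same $\tau$.* Relations (10) and (12) are incompatible, because $D(0,y)=O(y^2)$. So the lines through $t$ with $\tau=2$ are exactly those that satisfy (10). They form a closed set.

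Now let $v_j\to v$, where each $v_j$ has $\tau=1$. By (11) with $c=r'$, there are $x_j,y_j\in[0,r']$ with $y_j-x_j\ge r'/2$ at which $I_{v_j}$ equals the divergence. By (A1)(b), a limit pair satisfies $I_v(y\mid x)\le D(x,y)$ with $x\ne y$. By (9), the direction $v$ has $\tau=1$. So these lines also form a closed set.

The set of lines through $t$ is connected, so $\tau$ is constant on it. Any two points of $M$ lie on a common line. Hence $\tau$ is the same for all lines.

*Step 5: conclusion.* Suppose $\tau=2$. By Step 2, all third derivatives of $\varphi$ vanish, so $\psi$ is quadratic. Taking $v$ parallel to $\theta-\theta(t)$ in (10) gives (G).

Suppose $\tau=1$. For $\theta$ near $\theta(t)$, write $\mu(\theta)=t+yv$ with $0\le y\le r$. By (9),
$$I(\theta\mid t)\ge I_v(y\mid0)\ge D(0,y)=D(t,\theta).$$

Next fix $v$, and let $\theta_j$ attain the minimum that defines $I_v(y_j\mid0)$ in (12). Then $\theta_j\to\theta(t)$. So for large $j$,
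$$D(0,y_j)=I(\theta_j\mid t)\ge D(t,\theta_j)=D(0,y_j)+D(t+y_jv,\theta_j).$$
The last equality holds because $\theta_j\cdot v=\varphi'(y_j)$. Hence $\theta_j=\theta(t+y_jv)$ and equality holds throughout. This is (B). ∎

**Corollary 1.** *Assume (A1). Suppose that $I$ is degenerate, or that $I(\cdot\mid t)$ is real analytic on $\Theta$ for every $t$. The C-step is general if $I=D$, or if $I$ is degenerate and the family is a normal location family. In every other case it fails.*

*Proof.* The positive statement is Theorem 1. Suppose that the C-step does not fail.

A degenerate rate cannot satisfy (B). So it satisfies (G), and the family is a normal location family.

An analytic rate has zero gradient at its minimum, so it cannot satisfy (G). It therefore satisfies (B). On every line through $t$, the analytic function $s\mapsto I(\theta(s)\mid t)-D(t,\theta(s))$ has zeros accumulating at $t$, and hence vanishes identically. These lines cover the convex set $M$, so $I=D$. ∎

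**Remark R1** *(On rates of finite smoothness).* Suppose the C-step does not fail and $I(\cdot\mid t)$ is of class $C^k$ near $\theta(t)$, with $k\ge2$. Then (B) holds, and the Taylor polynomials of $I(\cdot\mid t)$ and $D(t,\cdot)$ agree up to order $k$. Agreement at order two is the large deviation counterpart of the variance requirement for proper imputation (Rubin, 1987). Theorem 2 shows that every further order is needed as well, for consistency alone.
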